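\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,theorem,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf Exact Convergence Theory of Undamped Random Polling\\
for Nonexpansive Maps and Flexible ALADIN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible ALADIN copes with packet loss by updating a random set of agents in
each iteration. It takes full steps, so on convex problems it is a random
block iteration of a map that is merely nonexpansive. Existing theory avoids
this case by damping the step or by assuming curvature. This paper determines
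when the undamped iteration converges. For any nonexpansive map with a fixed
point on a Euclidean space, and any polling law under which every set of
agents can occur, the iteration converges almost surely from all initial
points if and only if the map has no \emph{relay}, that is, no isometric cycle
that passes a signal from one block to the next and returns it changed. As a
consequence, two rank conditions are necessary and sufficient for Flexible
Typical ALADIN to converge on all convex problems with a given coupling. For
linear and convex quadratic programs the convergence is linear.
\end{abstract}

\section{Introduction}

Power systems, predictive control and machine learning lead to optimization
problems whose data are spread over many agents
\cite{Boyd,Houska2021,Engelmann}. Two formulations are standard:
a) the \emph{resource allocation} problem
\begin{equation}\label{eq:RA}
\min_{x_i\in\mathbb R^{n_i}}\ \sum_{i=1}^N f_i(x_i)
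\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,
\end{equation}
and b) the \emph{consensus} problem
\begin{equation}\label{eq:CO}
\min_{x_i,y\in\mathbb R^{n}}\ \sum_{i=1}^N f_i(x_i)
\quad\text{s.t.}\quad x_i=y.
\end{equation}
The Augmented Lagrangian Alternating Direction Inexact Newton (ALADIN) method
\cite{Houska2016,Du2023} alternates between local proximal problems and a
quadratic program solved by a coordinator. Du, Zhou, Zhu and Rikos \cite{Flex}
adapted it to unreliable networks by letting the coordinator reuse the last
message of every agent that it fails to hear. This gives Flexible Typical
ALADIN (FT-ALADIN) for \eqref{eq:RA} and Flexible Consensus ALADIN (FC-ALADIN)
for \eqref{eq:CO}.

For convex objectives and constant Hessian approximations, both methods have
the form
\begin{equation}\label{eq:iter}
w_i^{k+1}=\begin{cases}(Tw^k)_i,& i\in\mathcal C^k,\\
w_i^k,& i\notin\mathcal C^k,\end{cases}
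\end{equation}
where $\mathcal C^k$ is the random set of active agents and $T$ is
nonexpansive. There is no damping in \eqref{eq:iter}. When no packet is lost,
it is the Picard iteration of $T$, which can rotate around a solution forever.
When packets are lost, the mean square error can still be exactly constant.
We show that the iterates nevertheless converge almost surely, unless $T$
contains one rigid structure.

\subsection{Related Work}

Synchronous ALADIN with constant Hessian approximations converges globally on
strictly convex problems \cite{Houska2021,Du2023}. Finitely many Hessian
updates are allowed in \cite{Du2026} under smoothness and strong convexity.
For random polling, \cite{Flex} treats exact FC-ALADIN globally on smooth
strongly convex problems and locally on non-convex ones, as well as an inexact
variant. The analysis of FT-ALADIN is postponed there.

Random block iterations of general nonexpansive maps were studied in
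\cite{Iutzeler,Bianchi,CP} and applied to lossy networks in
\cite{Bastianello}. These results require an averaged map, or equivalently a
relaxation parameter below one; see \cite[Theorem 3.2]{CP}. Undamped
stochastic splitting is analyzed in \cite{Heusdens} under an assumption of
uniform convexity type. That random asynchrony can stabilize a \emph{linear}
iteration has been observed for stochastic matrices \cite{Chen} and, in mean
square, for graph operators \cite{Teke}. We know of no earlier
characterization of convergence for \eqref{eq:iter}.

Three existing ideas enter our proof. The weighted norm in \eqref{eq:super} is
from \cite{Iutzeler,CP}. Lemma~\ref{lem:iso} is a random counterpart of the
fact that nonexpansive dynamics are isometric on their limit sets \cite{DS}.
Matrix semigroups with an orbit on a sphere are studied in \cite{PV}, and
Lemma~\ref{lem:spec} adapts a spectral property of such semigroups from
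\cite{OR}.

\subsection{Contributions}

Section~\ref{sec:alg} recalls Flexible ALADIN and derives \eqref{eq:iter}.
Section~\ref{sec:conv} contains the main result, Theorem~\ref{thm:main}, which
decides the convergence of \eqref{eq:iter} for every nonexpansive map with a
fixed point. From it we obtain an exact convergence criterion for FT-ALADIN
(Theorem~\ref{thm:FT}) and a linear rate for piecewise linear-quadratic
problems (Theorem~\ref{thm:rate}). Theorem~\ref{thm:law} extends convergence
to other polling laws for generic Hessian approximations.
Table~\ref{tab} places these results among earlier ones.

\begin{table}[h]
\caption{Global Convergence Results}\label{tab}
\centering\footnotesize
\begin{tabular}{|l||l|c|}\hline
Iteration & Assumption & Reference\\ \hline
Polled, damped & nonexpansive & \cite{Iutzeler,Bianchi,CP}\\ \hline
Synchronous, undamped & strictly convex & \cite{Houska2021,Du2023}\\ \hline
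Polled, undamped & strongly/uniformly convex & \cite{Flex,Heusdens}\\ \hline
Polled, undamped & no relay (also necessary) & \textbf{this paper}\\ \hline
\end{tabular}
\end{table}

\textbf{Notation:} The space $E=E_1\oplus\dots\oplus E_N$ is an orthogonal sum
of finite-dimensional Euclidean \emph{blocks}. For $S\subseteq\{1,\dots,N\}$,
$P_S$ is the orthogonal projector onto the blocks in $S$, and
$P_i=P_{\{i\}}$. A superscript $k$ is an iteration index, and $(\cdot)^+$ is
an updated value. We abbreviate ``almost surely'' by a.s.

\section{Flexible ALADIN}\label{sec:alg}

The objectives $f_i$ are closed, proper and convex. They may take the value
$+\infty$, so local constraints are included. The matrix
$A=[A_1,\dots,A_N]$ has full row rank. A \emph{KKT pair} $(x^*,\lambda^*)$
satisfies $Ax^*=b$ and $-A_i^\top\lambda^*\in\partial f_i(x_i^*)$ for all $i$.
As in the global analysis of \cite{Flex}, the Hessian approximations
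$B_i\succ0$ are constant. We set $B=\operatorname{diag}(B_i)$ and
\[
M_i=A_iB_i^{-1}A_i^\top,\qquad M=\sum_{i=1}^N M_i\succ0 .
\]

\begin{algorithm}[h]\small
\caption{FT-ALADIN \cite{Flex} with constant $B_i$}\label{alg}
\textbf{Initialization:} Choose any $x_i,g_i$ and run Step 2.\\
\textbf{Repeat:}
\begin{enumerate}
\item \textbf{Agents:} Each $i\in\mathcal C^k$ computes
\begin{align*}
x_i^+&=\arg\min_{x_i} f_i(x_i)+\lambda^\top A_ix_i
+\tfrac12\|x_i-y_i\|_{B_i}^2,\\
g_i^+&=B_i(y_i-x_i^+)-A_i^\top\lambda .
\end{align*}
The other agents keep $x_i^+=x_i$ and $g_i^+=g_i$.
\item \textbf{Coordinator:}
\begin{align*}
\lambda^+&=M^{-1}\Big(\sum_{i=1}^N A_i(x_i^+-B_i^{-1}g_i^+)-b\Big),\\
y_i^+&=x_i^+-B_i^{-1}(g_i^++A_i^\top\lambda^+).
\end{align*}
\end{enumerate}
\end{algorithm}

FC-ALADIN is the case $b=0$, $\ker A=\{x_1=\dots=x_N\}$ of
Algorithm~\ref{alg}. All $y_i$ then equal the global variable $y$, and the
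local multipliers are $\lambda_i=A_i^\top\lambda$.

The sets $\mathcal C^k$ are independent and identically distributed, with
\[
\pi_S=\mathbb P(\mathcal C^k=S),\qquad p_i=\mathbb P(i\in\mathcal C^k)>0 .
\]
\begin{assumption}\label{ass}
$\pi_S>0$ for every $S\subseteq\{1,\dots,N\}$.
\end{assumption}
This holds when the agents lose their packets independently, at any rates in
$(0,1)$. Correlation between agents is also allowed.

To obtain \eqref{eq:iter}, equip $E_i=\mathbb R^{n_i}$ with the inner product
given by $B_i$, and let $\prox_i$ be the proximal map of $f_i$ in this metric.
The state is $w_i=x_i-B_i^{-1}g_i$. Define
\begin{align*}
\Lambda(w)&=M^{-1}(Aw-b), & Y(w)&=w-B^{-1}A^\top\Lambda(w),\\
Z(w)&=2Y(w)-w, & X_i(w)&=\prox_i(Z_i(w)).
\end{align*}
Step 2 gives $\lambda=\Lambda(w)$ and $y=Y(w)$. An active agent then computes
$x_i^+=X_i(w)$ and $w_i^+=2X_i(w)-Z_i(w)$. This is \eqref{eq:iter} with the
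Peaceman--Rachford map \cite{LM}
\begin{equation}\label{eq:T}
T=R\circ Z,\qquad R_i=2\prox_i-I .
\end{equation}
Each $R_i$ is nonexpansive. The linear part of $Z$ is the orthogonal
reflection
\begin{equation}\label{eq:Q}
Q=I-2B^{-1}A^\top M^{-1}A,
\end{equation}
so $T$ is nonexpansive. Since $T-I=2(X-Y)$, the fixed points are the points
$w^*=x^*+B^{-1}A^\top\lambda^*$ with $(x^*,\lambda^*)$ a KKT pair. At such a
point $X=Y=x^*$ and $\Lambda=\lambda^*$.

\section{Convergence Theory of Undamped Random Polling}\label{sec:conv}

Section~\ref{sec:A} treats general nonexpansive maps. Sections~\ref{sec:B}
and~\ref{sec:C} give global and linear convergence of Flexible ALADIN, and
Section~\ref{sec:D} removes Assumption~\ref{ass} for generic $B_i$.

Write $T_S=I+P_S(T-I)$, so that $w^{k+1}=T_{\mathcal C^k}w^k$, and let
$\|v\|_p^2=\sum_i\|v_i\|^2/p_i$. Taking expectations block by block gives
\begin{equation}\label{eq:super}
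\begin{split}
\mathbb E\|T_{\mathcal C^k}w-T_{\mathcal C^k}u\|_p^2
={}&\|w-u\|_p^2-\|w-u\|^2\\&+\|Tw-Tu\|^2 .
\end{split}
\end{equation}
The right-hand side is at most $\|w-u\|_p^2$. Equality holds whenever $T$ is
an isometry, so \eqref{eq:super} alone forces no progress.

\subsection{Global Convergence for Nonexpansive Maps}\label{sec:A}

\begin{definition}
A \emph{relay} of $T$ consists of a fixed point $w^*$, a subspace
$W\ne\{0\}$ and an orthogonal map $U:W\to W$ such that
\begin{enumerate}
\item $T(w^*+v)=w^*+Uv$ for all small $v\in W$;
\item $W$ is an orthogonal sum of nonzero subspaces $V_l$, each contained in
a single block, and $U$ permutes the $V_l$;
\item $U$ has no nonzero fixed vector.
\end{enumerate}
\end{definition}

For example, a rotation of $\mathbb R^2$ with two scalar blocks has a relay
only for the angles $\pm\pi/2$ and $\pi$. In general, a relay needs a change
in one block that reappears at full length in one block.

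\begin{theorem}\label{thm:main}
Let $T:E\to E$ be nonexpansive with a fixed point, and let
Assumption~\ref{ass} hold.
\begin{enumerate}
\item[a)] If $T$ has no relay, then \eqref{eq:iter} converges a.s.\ to a fixed
point, from every initial point.
\item[b)] If $T$ has a relay, then from some initial point
$\inf_k\|Tw^k-w^k\|>0$ for every sequence of active sets.
\item[c)] In both cases, the averages $\frac1K\sum_{k=1}^Kw^k$ converge a.s.\
to a fixed point $w^*$. Moreover, a.s., either $w^k\to w^*$ or all cluster
points lie in $w^*+W$ for a relay $(w^*,W,U)$.
\end{enumerate}
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:main}.\done

The mechanism is fluctuation. The squared distance to a fixed point is a
nonnegative supermartingale, so it converges. In the limit, therefore, no
polling pattern may change it. The central step of the proof,
Lemma~\ref{lem:comm}, shows that only a relay can keep moving under this
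constraint.

\subsection{Global Convergence of FT-ALADIN for Convex Cases}\label{sec:B}

Consider the following conditions on the coupling:
\begin{align}
&M-M_i\succ0\quad\text{for all } i,\label{eq:C1}\\
&\ker(M-2M_i)\cap\ker(M-2M_j)=\{0\}\quad\text{for } i\ne j.\label{eq:C2}
\end{align}

\begin{theorem}\label{thm:FT}
Fix $A$, $b$ and $B$, and let Assumption~\ref{ass} hold. The following
statements are equivalent.
\begin{enumerate}
\item[a)] Conditions \eqref{eq:C1} and \eqref{eq:C2} hold.
\item[b)] For all closed proper convex $f_i$ for which \eqref{eq:RA} has a KKT
pair, and every initialization, the iterates $(x^k,\lambda^k)$ of
Algorithm~\ref{alg} converge a.s.\ to a KKT pair.
\end{enumerate}
If a) holds and every $A_i$ is injective, then $y^k$ has the same limit as
$x^k$. Even without a), the averages of $(y^k,\lambda^k)$ converge a.s.\ to a
KKT pair whenever one exists.
\end{theorem}

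\emph{Proof:} See Appendix~\ref{app:FT}.\done

Both conditions are mild. Condition \eqref{eq:C1} says that no combination of
the coupling constraints involves only one agent. Such a constraint can always
be moved into that agent's objective. Condition \eqref{eq:C2} holds for almost
every $B$. Indeed, $\det(M-2M_i)$ is a polynomial in the entries of the
$B_l^{-1}$, and it is not identically zero, because replacing $B_i^{-1}$ by
$-B_i^{-1}$ turns it into $\det M$.

The exceptional set does contain a natural choice. Suppose that each
constraint equates a variable of one agent with a variable of a neighbor, that
no variable occurs twice, and that $B_i=\rho_iI$. Then $M-2M_i$ is diagonal.
Its entry is $1/\rho_j-1/\rho_i$ on a constraint between $i$ and $j$, and is
positive on constraints not involving $i$. Hence FT-ALADIN converges on all
convex problems with this coupling exactly when neighbors use
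\emph{different} penalties.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, FC-ALADIN with $N\ge3$ and any $B_i\succ0$
converges a.s.\ on every convex problem \eqref{eq:CO} that has a KKT pair. For
$N=2$ this is true if and only if $B_1-B_2$ is nonsingular.
\end{corollary}

\emph{Proof:} See Appendix~\ref{app:FT}.\done

\subsection{Linear Convergence for Piecewise Linear-Quadratic Cases}
\label{sec:C}

A function is \emph{piecewise linear-quadratic} if its domain is a finite
union of polyhedra, on each of which it is a polynomial of degree at most two.
This class covers linear and quadratic programs, $\ell_1$ penalties and hinge
losses.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass}, \eqref{eq:C1} and \eqref{eq:C2} hold. Let the $f_i$
be convex and piecewise linear-quadratic, and let a KKT pair exist. Then a.s.\
there are a KKT pair $(x^*,\lambda^*)$ and constants $C<\infty$, $\theta<1$,
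all depending on the sample path, such that
\[
\|x^k-x^*\|+\|\lambda^k-\lambda^*\|\le C\theta^k\quad\text{for all }k.
\]
If every $A_i$ is injective, $\|y^k-x^*\|$ obeys the same bound.
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:rate}.\done

These results have no mean square version. Consider \eqref{eq:CO} with $N=3$,
$n=1$, $B_i=1$, $f_1$ the indicator of $\{0\}$, and $f_2=f_3=0$. Poll the
agents independently with probability $p$. The only KKT pair is zero, $T$ is
orthogonal, and the energy function of \cite{Flex} is
$\mathcal L=\sum_i(y^2+\lambda_i^2)=\|w\|^2$. For $p=1$, $\mathcal L$ is
constant and the method fails from every nonzero state. For $0<p<1$,
$\mathbb E[\mathcal L]$ is still constant by \eqref{eq:super}, yet
$\mathcal L\to0$ a.s.\ at a linear rate.

\subsection{Convergence under General Polling Laws}\label{sec:D}

Polling a fixed number of agents per iteration violates
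Assumption~\ref{ass}. The next result covers such laws.

\begin{theorem}\label{thm:law}
Suppose that for all $i\ne j$ some $S$ with $\pi_S>0$ contains exactly one of
$i,j$. Let \eqref{eq:C1} hold, and let $M-2\sum_{i\in S}M_i$ be nonsingular
whenever $\pi_S>0$. Then statement b) of Theorem~\ref{thm:FT} holds.
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:law}.\done

The nonsingularity condition holds for almost every $B$, by the polynomial
argument given after Theorem~\ref{thm:FT}.

\section{Conclusion}

In finite dimensions, independent packet loss makes damping unnecessary for
every nonexpansive iteration without a relay. For Flexible ALADIN this gives
an exact and checkable criterion for convergence on all convex problems. The
analysis keeps the $B_i$ constant and gives no explicit value of the linear
rate. Whether Theorem~\ref{thm:main} remains true for general $T$ when only
one agent is polled at a time is left open.

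\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Call a nonempty closed set $\Omega$ \emph{invariant} if
$T_S\Omega\subseteq\Omega$ whenever $\pi_S>0$. Call it \emph{minimal} if it is
compact, invariant and has no smaller invariant subset. By Zorn's lemma, every
compact invariant set contains a minimal one. Distances $\dist$ are taken in
$\|\cdot\|_p$. Lemmas~\ref{lem:min}--\ref{lem:spec} do not use
Assumption~\ref{ass}.

\begin{lemma}\label{lem:min}
Almost surely, $(w^k)$ is bounded and its set of cluster points is minimal.
\end{lemma}

\emph{Proof:} Let $\Omega$ be invariant. Applying \eqref{eq:super} to $w^k$
and a nearest point of $\Omega$ shows that $\dist(w^k,\Omega)^2$ is a
nonnegative supermartingale, so it converges a.s. Taking $\Omega$ to be a
single fixed point proves boundedness.

The compact invariant sets form a separable space in the Hausdorff metric, and
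$\dist(w,\cdot)$ is $1$-Lipschitz in that metric. Hence, outside one null set,
$\dist(w^k,\Omega)$ converges for \emph{all} compact invariant $\Omega$.

Let $O$ be a ball with rational center and radius, and let $\pi_S>0$. By the
conditional Borel--Cantelli lemma, a.s., if $w^k\in O$ infinitely often, then
infinitely many of these $k$ have $\mathcal C^k=S$. Since $T_S$ is continuous,
the cluster set is a.s.\ invariant. It thus contains a minimal set $\Omega$.
The convergent sequence $\dist(w^k,\Omega)$ has a subsequence tending to zero.
So it tends to zero, and the cluster set equals $\Omega$.\done

\begin{lemma}\label{lem:iso}
Let $\Omega$ be minimal. There is a fixed point $w^*$ such that, with
$\Omega_0=\Omega-w^*$ and $W=\operatorname{span}\Omega_0$:
\begin{enumerate}
\item[a)] $\operatorname{conv}\Omega_0$ is a neighborhood of $0$ in $W$, and
on it $T(w^*+v)=w^*+Uv$ for an orthogonal $U:W\to W$;
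\item[b)] $\|\cdot\|_p$ is constant on $\Omega_0$;
\item[c)] $U-I$ is invertible, and $P_SW\subseteq W$ whenever $\pi_S>0$.
\end{enumerate}
\end{lemma}

\emph{Proof:} The Markov chain \eqref{eq:iter} on the compact set $\Omega$ is
generated by continuous maps, so it has a stationary law $\mu$. The support of
$\mu$ is invariant and hence equals $\Omega$. Under $\mu$, the law of $w_i$ is
a mixture of itself and the law of $(Tw)_i$, the latter with weight $p_i>0$.
These two laws therefore agree. Consequently $w$ and $Tw$ have the same mean
$w^*$ and the same total variance, that is,
\[
\iint\big(\|w-u\|^2-\|Tw-Tu\|^2\big)\,d\mu(w)\,d\mu(u)=0 .
\]
The integrand is continuous and nonnegative, so $T$ preserves distances on
$\Omega$.

For a convex combination $u=\sum_at_au_a$ of points $u_a\in\Omega$,
\begin{align*}
&\Big\|Tu-\sum_at_aTu_a\Big\|^2\\
&=\sum_at_a\|Tu-Tu_a\|^2-\tfrac12\sum_{a,c}t_at_c\|Tu_a-Tu_c\|^2\\
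&\le\sum_at_a\|u-u_a\|^2-\tfrac12\sum_{a,c}t_at_c\|u_a-u_c\|^2=0 .
\end{align*}
Thus $T$ is affine on $\operatorname{conv}\Omega$, and
$Tw^*=\int Tw\,d\mu=w^*$. The linear part $U:W\to E$ preserves inner products
of differences of points of $\Omega$, so it is an isometry. As the mean of a
measure with support $\Omega$, the point $w^*$ lies in the relative interior
of $\operatorname{conv}\Omega$.

Let $w^\circ$ be any fixed point. By \eqref{eq:super}, the minimizers of
$\|w-w^\circ\|_p$ over $\Omega$ form an invariant set. This function is
therefore constant on $\Omega$, which proves b).

Suppose that $Uv=v$ for a small $v\in W$. Then $w^*$ and $w^*+v$ are both
fixed, so $\langle w-w^*,v\rangle_p$ is constant on $\Omega$. Its mean is
zero. Hence $v$ is orthogonal to $W$ in the weighted inner product, and $v=0$.

It follows that $W'=(U-I)W$ has the same dimension as $W$. For $\pi_S>0$ and
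$w\in\Omega$ we have $P_S(U-I)(w-w^*)=T_Sw-w\in W$, so $P_SW'\subseteq W$.
With $\bar P=\sum_S\pi_SP_S=\sum_ip_iP_i$, this gives $\bar PW'=W$. Hence $W'$
is invariant under $\bar P^{-1}P_S$. It is then invariant under $P_S$, which
is a spectral projector of $\bar P^{-1}P_S$, and so under $\bar P$. Therefore
$W'=W$, which completes a) and c).\done

In the next two lemmas all operators act on $W$, written in an orthonormal
basis. Let $\mathcal G$ be the closed semigroup of linear maps $G$ with
$G\Omega_0\subseteq\Omega_0$. It contains $I+P_S(U-I)$ whenever $\pi_S>0$.

\begin{lemma}\label{lem:spec}
No $G\in\mathcal G$ has an eigenvalue $t\in\mathbb C$ with $0<|t|<1$.
\end{lemma}

\emph{Proof:} Let $d=\dim W$ and restrict $G$ to $G^dW$. This restriction is
invertible and carries all nonzero eigenvalues. Its domain is spanned by
$G^d\Omega_0\subseteq\Omega_0$. For $v\in G^d\Omega_0$ consider
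\[
a_m=\|G^{m+1}v\|_p^2-\|G^mv\|_p^2,\qquad m\in\mathbb Z .
\]
This is a linear functional of $(G\otimes G)^m(v\otimes v)$. By the
Cayley--Hamilton theorem it satisfies a linear recurrence, which can be solved
backward because $G\otimes G$ is invertible. Lemma~\ref{lem:iso}b) gives
$a_m=0$ for $m\ge0$, and hence for all $m$. The negative powers of $G$ are
thus bounded, which excludes $0<|t|<1$.\done

For an operator $F$ put $F^{(a)}=U^{-a}FU^a$.

\begin{lemma}\label{lem:comm}
Under Assumption~\ref{ass}, the projectors $P_i^{(a)}$, with $1\le i\le N$ and
$a\in\mathbb Z$, commute with one another.
\end{lemma}

\emph{Proof:} We use the following consequence of the theory of principal
angles: two orthogonal projectors commute unless their product has an
eigenvalue in $(0,1)$. Below, $P$ and $\tilde P$ denote arbitrary projectors
of the form $P_S$, and
\[
G_\pm(F)=I+F(U^{\pm1}-I).
\]

\emph{Step 1: backward updates.} Polling all agents shows that
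$U\in\mathcal G$. Since $U$ is orthogonal, $U^{-1}$ is a limit of positive
powers of $U$, so $U^{-1}\in\mathcal G$. Hence $\mathcal G$ is stable under
$G\mapsto G^{(a)}$. It contains both $G_+(P)$ and
$G_-(P)=G_+(I-P)U^{-1}$. Multiplying out gives
\begin{align}
G_-(P)G_+(P)&=G_-\big(P(I-P^{(1)})\big),\label{eq:p1}\\
G_+(P)G_-(P)&=G_+\big(P(I-P^{(-1)})\big).\label{eq:p2}
\end{align}
We prove by induction on $m\ge0$ that $P$ commutes with $\tilde P^{(m)}$. By
conjugation, this covers all pairs of shifts at distance $m$. The case $m=0$
is clear.

\emph{Step 2: $m=1$.} The map $G_-(P)G_+(P)$ sends $v\in\ran P$ to
$PP^{(1)}v$. By Lemma~\ref{lem:spec}, $PP^{(1)}$ has no eigenvalue in $(0,1)$,
so the commutator $[P,P^{(1)}]$ vanishes. Applying this to $P_i$, $P_j$ and
$P_i+P_j$ for $i\ne j$ yields
\[
[P_i,P_j^{(1)}]+[P_j,P_i^{(1)}]=0 .
\]
Multiply on the left by $P_i$. The second term vanishes, because $P_i$
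commutes with $P_i^{(1)}$ and $P_iP_j=0$. Hence
$P_iP_j^{(1)}=P_iP_j^{(1)}P_i$ is symmetric, so $P_i$ and $P_j^{(1)}$ commute.

\emph{Step 3: $m\ge2$.} By the induction hypothesis,
\begin{align*}
F&=P(I-P^{(1)}),\qquad
\tilde F=\tilde P^{(m)}(I-\tilde P^{(m-1)}),\\
\Pi&=(I-P^{(1)})(I-\tilde P^{(m-1)})
\end{align*}
are orthogonal projectors with commuting factors, and $\Pi$ commutes with $P$
and with $\tilde P^{(m)}$.

Apply \eqref{eq:p2} to $I-P$ and shift by $1$. This shows
$G_+(F)\in\mathcal G$. Apply \eqref{eq:p1} to $I-\tilde P$ and shift by $m-1$.
This shows $G_-(\tilde F)\in\mathcal G$. The transposes of these two maps are
\[
H=I+(U^{-1}-I)F,\qquad \tilde H=I+(U-I)\tilde F .
\]
By Lemma~\ref{lem:spec}, $H\tilde H$ has no eigenvalue in $(0,1)$. Both $H$
and $\tilde H$ fix $\mathcal N=\ker F\cap\ker\tilde F$ pointwise.

For $v\in\ran\Pi$ we have
\begin{align*}
Hv&=(I-P)v+U^{-1}Pv,\\
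\tilde Hv&=(I-\tilde P^{(m)})v+U\tilde P^{(m)}v .
\end{align*}
The last term of each line lies in $\mathcal N$. Indeed,
$Pv\in\ran P\cap\ker\tilde P^{(m-1)}$ and
$\tilde P^{(m)}v\in\ker P^{(1)}\cap\ran\tilde P^{(m)}$, so
\begin{align*}
U^{-1}Pv&\in\ran P^{(1)}\cap\ker\tilde P^{(m)}\subseteq\mathcal N,\\
U\tilde P^{(m)}v&\in\ker P\cap\ran\tilde P^{(m-1)}\subseteq\mathcal N .
\end{align*}
Since $(I-\tilde P^{(m)})v$ is again in $\ran\Pi$, we conclude that
\begin{equation}\label{eq:mod}
H\tilde Hv\in(I-P)(I-\tilde P^{(m)})v+\mathcal N .
\end{equation}

Suppose that $P$ and $\tilde P^{(m)}$ do not commute on $\ran\Pi$. Then
$(I-P)(I-\tilde P^{(m)})v=tv$ for some nonzero $v\in\ran\Pi$ and $t\in(0,1)$.
This $v$ is not in $\mathcal N$, since otherwise $Pv=\tilde P^{(m)}v=0$ and
$t=1$. By \eqref{eq:mod}, $t$ is an eigenvalue of $H\tilde H$ on
$W/\mathcal N$, and hence on $W$. This is a contradiction.

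Finally, replacing $P$ by $I-P$, or $\tilde P$ by $I-\tilde P$, only changes
the sign of $[P,\tilde P^{(m)}]$. The four resulting projectors $\Pi$ sum to
$I$, so the commutator vanishes on all of $W$.\done

We can now prove the theorem. Let $\Omega$ be minimal and suppose that
$W\ne\{0\}$. The joint eigenspaces $V_l$ of the commuting projectors
$P_i^{(a)}$ decompose $W$ orthogonally. Each lies in one block, because
$\sum_iP_i=I$. The map $U$ permutes them, because conjugation by $U$ permutes
the projectors. Together with Lemma~\ref{lem:iso}, this shows that
$(w^*,W,U)$ is a relay. Lemma~\ref{lem:min} now gives a) and the second claim
of c).

For the averages, put $r^k=Tw^k-w^k$. Then
\[
w^{k+1}-w^k=\bar Pr^k+(P_{\mathcal C^k}-\bar P)r^k .
\]
The last terms are martingale differences. They are bounded in $L^2$ by
\eqref{eq:super}, since $\|r^k\|\le2\|w^k-w^\circ\|$ for any fixed point
$w^\circ$. Their averages thus tend to zero a.s. As $(w^k)$ is bounded, so do
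the averages of $r^k$. By Lemmas~\ref{lem:min} and~\ref{lem:iso}, there are
$v^k\in\Omega_0$ with $w^k=w^*+v^k+o(1)$ and $r^k=(U-I)v^k+o(1)$. Since $U-I$
is invertible, the averages of $w^k$ tend to $w^*$.

For b), take a relay and a small $\varepsilon>0$. Consider the compact set of
points $w^*+\sum_lv_l$ with $v_l\in V_l$ and $\|v_l\|=\varepsilon$ for all
$l$. An update either keeps $v_l$ or replaces it by $Uv_{l'}$, where
$UV_{l'}=V_l$. Hence every $T_S$ maps this set into itself. On it,
$\|Tw-w\|=\|(U-I)(w-w^*)\|$ has a positive minimum.\done

\section{Proof of Theorem \ref{thm:FT} and Corollary \ref{cor}}\label{app:FT}

For $v\in E_i$ and $\xi=M^{-1}A_iv$, Equation \eqref{eq:Q} reads
\begin{equation}\label{eq:Qv}
\begin{split}
(Qv)_i&=v-2B_i^{-1}A_i^\top\xi,\\
(Qv)_l&=-2B_l^{-1}A_l^\top\xi\quad(l\ne i).
\end{split}
\end{equation}
We first show that, for $i\ne j$,
\begin{equation}\label{eq:link}
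\text{\eqref{eq:C2} fails for }(i,j)\iff QE_i\cap E_j\ne\{0\}.
\end{equation}
Let $0\ne v\in E_i$ and $Qv\in E_j$. By \eqref{eq:Qv},
$v=2B_i^{-1}A_i^\top\xi$, and $A_l^\top\xi=0$ for $l\ne i,j$. So $\xi\ne0$ and
$M\xi=A_iv=2M_i\xi$. Also $M_j\xi=M\xi-M_i\xi=M\xi/2$, so \eqref{eq:C2} fails.

Conversely, let $M_i\xi=M_j\xi=M\xi/2$ with $\xi\ne0$. Then
$\sum_{l\ne i,j}M_l\xi=0$. Since $M_l\succeq0$, this forces $A_l^\top\xi=0$
for $l\ne i,j$. The vector $v=2B_i^{-1}A_i^\top\xi$ satisfies
$M^{-1}A_iv=\xi$, so $v\neq0$ and $Qv\in E_j$ by \eqref{eq:Qv}.

\emph{a) implies b).} Let $\Omega$ be a minimal set with $W\neq\{0\}$, and let
$(w^*,W,U)$ be its relay from Appendix~\ref{app:main}. Put $z^*=Z(w^*)$. For
small $v\in W$, \eqref{eq:T} gives $R(z^*+Qv)-R(z^*)=Uv$. Since $R$ is
nonexpansive in each block and $\|Uv\|=\|Qv\|$, we obtain
\begin{equation}\label{eq:blocks}
\|(Uv)_l\|=\|(Qv)_l\|\quad\text{for all }l\text{ and }v\in W .
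\end{equation}
Take $v\ne0$ in one of the subspaces permuted by $U$, say $v\in E_i$ and
$Uv\in E_j$. Then $Qv\in E_j$ by \eqref{eq:blocks}, so $j=i$ by
\eqref{eq:link}. Now \eqref{eq:Qv} gives $(M-M_i)\xi=0$, and \eqref{eq:C1}
gives $\xi=0$. Hence $W\subseteq\ker A$, and $Q=I$ on $W$.

It follows that $R(z^*+v)=R(z^*)+Uv$ for small $v\in W$. A proximal map is the
gradient of a differentiable function, and hence so is $R$. Thus $U$ is a
Hessian and is symmetric. A symmetric orthogonal map with no nonzero fixed
vector equals $-I$. For $w=w^*+v\in\Omega$ we therefore have
\begin{equation}\label{eq:flip}
T_Sw=w^*+(I-2P_S)v,
\end{equation}
as well as $\Lambda(w)=\Lambda(w^*)$ and
\[
X(w)=\tfrac12\big(Tw+Z(w)\big)=\tfrac12(w^*+z^*)=X(w^*).
\]
These identities are trivial when $W=\{0\}$. So on every minimal set,
$(X,\Lambda)$ is constant and equal to a KKT pair.

By Lemma~\ref{lem:min}, $(X,\Lambda)(w^k)$ converges a.s.\ to a KKT pair. The
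stored $x_i^k$ is the value of $X_i$ at the last iteration in which agent $i$
was active. That iteration tends to infinity a.s., which proves b). If all
$A_i$ are injective, then $\xi=0$ forces $v=0$. In that case there is no
relay, so $w^k$ and $y^k$ converge. The claim on averages follows from
Theorem~\ref{thm:main}c), because $Y$ and $\Lambda$ are affine.

\emph{b) implies a).} After a translation we may take $b=0$, so that $Z=Q$.

If \eqref{eq:C1} fails, there is $\xi\ne0$ with $A_l^\top\xi=0$ for all
$l\ne i$. Then $v=B^{-1}A^\top\xi$ is a nonzero vector of $E_i$ with $Qv=-v$.
Take all objectives to be zero, so that $X=T=Q$, and start at $v$. Then
$x_i^k$ alternates between $-v$ and $v$ at the activations of agent $i$.

If \eqref{eq:C2} fails, take $0\ne v\in E_i$ with $v'=Qv\in E_j$. Let $f_j$ be
the indicator of $\{0\}$, and let the other objectives be zero. Then $Tv=-v'$
and $Tv'=v$. Starting at $v+v'$, the state remains of the form
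$\alpha v+\beta v'$ with $\alpha,\beta\in\{\pm1\}$, and $X_i=\beta v$. Two
consecutive iterations with all agents active change the sign of the state.
Runs of three such iterations occur infinitely often, so $x_i^k$ does not
converge. In both examples $(0,0)$ is a KKT pair.\done

\emph{Proof of Corollary~\ref{cor}.} For consensus with $N\ge2$, the kernel of
$A$ contains no nonzero vector of a single block, so each $A_i$ is injective.
The vectors $A_l^\top\xi$ sum to zero, so \eqref{eq:C1} holds. For $v\in E_i$
put $e=2(\sum_lB_l)^{-1}B_iv$. Then $(Qv)_i=e-v$, and $(Qv)_l=e$ for $l\ne i$.
If $v\ne0$, then $e\neq0$. Hence $Qv$ lies in a single block $E_j$ with
$j\ne i$ exactly when $N=2$ and $e=v$, that is, $B_1v=B_2v$. Now apply
\eqref{eq:link} and Theorem~\ref{thm:FT}.\done

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We use two known facts. The proximal map of a convex piecewise
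linear-quadratic function is piecewise affine \cite[Proposition 12.30]{RW}.
The distance to a nonempty polyhedron is at most a constant times the largest
violation of its defining constraints \cite{Hoffman}.

Let $\mathcal M$ be the union of all minimal sets, and let $\triangle$ denote
symmetric difference. By \eqref{eq:flip}, every $u\in\mathcal M$ satisfies
\begin{equation}\label{eq:group}
T_{S'}T_Su=T_{S\triangle S'}u\quad\text{for all }S,S' .
\end{equation}
Conversely, if \eqref{eq:group} holds, then $\{T_Su\}_S$ is a minimal set that
contains $u$. So $\mathcal M$ is the zero set of a continuous piecewise affine
map. It is therefore a finite union of closed polyhedra, and it is invariant.
Put $D(w)=\dist(w,\mathcal M)$. By Lemma~\ref{lem:min} and its proof,
$D(w^k)^2$ is a supermartingale that tends to zero a.s.

\begin{lemma}\label{lem:steer}
For every ball $\mathcal B$ there is an integer $m$ such that, from each
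$w\in\mathcal B$, some sequence of $m$ active sets leads to a point $w'$ with
$D(w')\le D(w)/2$.
\end{lemma}

\emph{Proof:} Shorter sequences can be padded with empty sets. If the lemma
fails, there are points $w_n\in\mathcal B$ with $t_n=D(w_n)>0$ for which no
sequence of length at most $n$ succeeds. In this proof $n$ indexes a sequence
of points, and we pass to subsequences freely. Let $w_n\to w_\infty$. If
$D(w_\infty)>0$, some finite sequence takes $w_\infty$ to a point where
$D<D(w_\infty)/2$. By continuity it succeeds for all large $n$. Hence
$t_n\to0$.

Choose finitely many affine functions $\ell_h$, and call a set on which all
their signs are prescribed in $\{-,0,+\}$ a \emph{cell}. Choose them so that
$T$ is affine on the closure of every cell and $\mathcal M$ is a union of
cells. Let $\bar u_n\in\mathcal M$ be nearest to $w_n$. We may assume that all
$\bar u_n$ lie in one closed cell $\mathcal P\subseteq\mathcal M$. We may also
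assume that, for each pair $(h,S)$, the ratio $\ell_h(T_S\bar u_n)/t_n$ is
bounded, tends to $+\infty$, or tends to $-\infty$. Let $J$ be the set of
pairs with bounded ratio.

The polyhedron
$\{u\in\mathcal P:\ell_h(T_Su)=0\text{ for }(h,S)\in J\}$ contains
$w_\infty$. By \cite{Hoffman} it contains points $u_n=\bar u_n+O(t_n)$. For
$(h,S)\notin J$, the ratio $\ell_h(T_Su_n)/t_n$ keeps its infinite limit. We
may assume that $(w_n-u_n)/t_n\to\delta$, where $\|\delta\|_p\ge1$. Fix
$u=u_{n_0}$, with $n_0$ so large that all $\ell_h(T_Su)$ have their eventual
signs.

Let $c>0$ be small and $n$ large. For all $S$ and all $\eta$ with
$\|\eta\|_p\le2\|\delta\|_p+1$, the two points
\begin{equation}\label{eq:cell}
T_Su+c\eta\qquad\text{and}\qquad T_Su_n+t_n\eta
\end{equation}
lie in the same cell. Indeed, the sign of $\ell_h$ is determined by $\eta$ if
$(h,S)\in J$, and by the base point otherwise. The closure of this cell
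contains both base points. With \eqref{eq:group}, it follows that
\begin{equation}\label{eq:scale}
\begin{split}
&t_n^{-1}\big(T_{S'}(T_Su_n+t_n\eta)-T_{S\triangle S'}u_n\big)\\
&\qquad=c^{-1}\big(T_{S'}(T_Su+c\eta)-T_{S\triangle S'}u\big).
\end{split}
\end{equation}

Run \eqref{eq:iter} from $u+c\delta$ and from $u$ with the same active sets.
By \eqref{eq:super} and the maximal inequality for nonnegative
supermartingales, the two trajectories stay within $2c\|\delta\|_p$ of each
other with probability at least $3/4$. Also $D\to0$ a.s. Hence some finite
sequence of active sets keeps them this close and ends with $D<c/4$.

Apply the same sequence to $u_n+t_n\delta$. By \eqref{eq:scale}, the scaled
displacements $\eta$ agree at every step. By \eqref{eq:cell}, a point of
$\mathcal M$ within $c/4$ of the first end point gives a point of $\mathcal M$
within $t_n/4$ of the second. The maps $T_S$ are Lipschitz, and
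$w_n=u_n+t_n\delta+o(t_n)$. So this fixed sequence takes $w_n$ to a point
where $D\le t_n/4+o(t_n)$, a contradiction.\done

Fix a ball $\mathcal B$, take $m$ from Lemma~\ref{lem:steer}, and put
$q=(\min_S\pi_S)^m$. Condition on $w^k\in\mathcal B\setminus\mathcal M$ and
let $\zeta=D(w^{k+m})/D(w^k)$. Then $\mathbb E[\zeta^2]\le1$ and
$\mathbb P(\zeta\le1/2)\ge q$, so
\[
2\,\mathbb E[\zeta]=1+\mathbb E[\zeta^2]-\mathbb E[(1-\zeta)^2]\le2-q/4 .
\]
If $\tau$ is the first exit time from $\mathcal B$, induction gives
\[
\mathbb E\big[D(w^{1+jm})\,\mathbf 1_{\{\tau>1+jm\}}\big]
\le(1-q/8)^jD(w^1).
\]
By Markov's inequality and the Borel--Cantelli lemma, $D(w^{1+jm})$ decays
geometrically a.s.\ on $\{\tau=\infty\}$. The same holds for the whole
sequence, because one step multiplies $D$ by at most a Lipschitz constant.
Trajectories are a.s.\ bounded, so countably many balls cover almost all
sample paths.

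Let $\phi$ be Lipschitz and constant on each minimal set. Comparing $w^k$ with
a nearest $u\in\mathcal M$, and $w^{k+1}$ with $T_{\mathcal C^k}u$, gives
$\|\phi(w^{k+1})-\phi(w^k)\|=O(D(w^k))$. Hence $\phi(w^k)$ converges
geometrically. By Appendix~\ref{app:FT}, this applies to $X$ and $\Lambda$,
and to $Y$ when all $A_i$ are injective. Finally, by the Borel--Cantelli
lemma, a.s.\ for all large $k$ each agent is active at some iteration between
$k/2$ and $k-1$. The stored $x_i^k$ thus converge geometrically as well.\done

\section{Proof of Theorem \ref{thm:law}}\label{app:law}

Let $\Omega$ be minimal, take $W$ and $U$ from Lemma~\ref{lem:iso}, and let
$\pi_S>0$. The map $I+P_S(U-I)\in\mathcal G$ restricts on $P_SW$ to
$G_S=P_SU$.

This restriction is injective. Indeed, let $v\in P_SW$ satisfy $P_SUv=0$.
Equation \eqref{eq:blocks} uses only Lemma~\ref{lem:iso}, and it gives
$P_SQv=0$. With $\xi=M^{-1}Av$, this means $v_i=2B_i^{-1}A_i^\top\xi$ for
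$i\in S$. Hence $M\xi=2\sum_{i\in S}M_i\xi$, so $\xi=0$ and $v=0$.

By Lemma~\ref{lem:spec}, $|\det G_S|\ge1$. Since $\|G_S\|\le1$, the map $G_S$
is orthogonal. Thus $U$ preserves $P_SW$ and commutes with $P_S$. The polling
law separates the agents, so each $P_i$ is a product of such projectors $P_S$
and their complements. Hence $W$ is the sum of the subspaces $W\cap E_i$, and
each of them is invariant under $U$.

This is the case $j=i$ of Appendix~\ref{app:FT}. From that point on, the proof
that a) implies b) uses only \eqref{eq:C1}, $p_i>0$, and
Lemmas~\ref{lem:min} and~\ref{lem:iso}. It therefore applies here.\done

\end{document}
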